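# A direct approach to sensitivity analysis for optimal control problems with a first order state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of Malanowski's theorem on directional differentiability of solutions and Lagrange multipliers for nonlinear optimal control problems with one first order state constraint. The assumptions are smooth data, a continuous reference control, an initially inactive constraint, the strengthened Legendre–Clebsch condition, and coercivity on the subspace determined by the strongly active constraints. No earlier stability result is used. One contraction gives local existence, uniqueness and Lipschitz continuity in the uniform norm, and one energy inequality gives convergence of the difference quotients. A terminal condition missing from the original statement is restored.

**Keywords:** parametric optimal control, first order state constraint, directional differentiability, complementarity.

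## 1. Introduction

The solution of a state constrained control problem need not depend smoothly on a parameter, because the contact set moves. Bonnans and Hermant (2008) study this dependence by shooting, under assumptions on the arc structure of the trajectory. For a scalar first order constraint, Malanowski (2011, Theorem 3) obtained directional differentiability without such assumptions, under a weak second order condition.

His proof has two layers. Lipschitz stability is imported from Malanowski (2007a, 2007b). It rests on the regularity theorem of Hager (1979) and on the implicit function theorem in nonlinear spaces of Dontchev and Hager (1998), which reconcile differentiability in $L^\infty$ with coercivity in $L^2$. An accessory problem is then transformed and differentiated by a variant of the method of Haraux (1977) and Mignot (1976). Christof and Wachsmuth (2017) give a short general treatment of such limit passages, but they take the Lipschitz estimate as a hypothesis.

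Here both layers are proved directly, from two observations on complementary pairs formed by a constraint function and its multiplier.

- If two multipliers are near the reference one, the difference of their constraint functions has a zero near each point of the reference support. A quadratic penalty on that support is therefore a small perturbation, and it makes the linearized problem strongly convex.
- The multipliers are monotone functions, so they can be truncated. This turns the $L^2$ estimate for the convex problem into an $L^\infty$ estimate, and no space of more regular functions is needed.

Apart from these, we use only textbook facts. The contraction follows Robinson (1980), the penalty lemma goes back to Hestenes (1951), and the truncation is Stampacchia's (see Kinderlehrer and Stampacchia, 1980). Weak cluster points and truncated test functions are used as by Haraux and Mignot, and the step from weak to strong convergence is close to that of Christof and Wachsmuth. Hermant (2009) makes a related use of the support of the multiplier for second order constraints. Lipschitz continuity in $L^\infty$, a by-product here, was obtained by Dontchev and Hager (1998) under an additional regularity assumption on the constraints.

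Section 2 treats an abstract optimality system. Section 3 states the control problem and its assumptions (A1)–(A5). Section 4 proves the main result, Theorem 3. Its linear-quadratic problem contains a terminal equality that is absent from Malanowski (2011), and Remark 1 shows that this equality is necessary.

## 2. Cone constrained optimality systems

All function spaces are over $(0,1)$. We write $(\cdot,\cdot)$ for the inner product in $L^2$, and $C$ for a generic constant.

Fix a compact set $M\subset(0,1]$. Let $\mathcal N$ be the cone of functions $\nu(t)=\mu([t,1])$, where $\mu$ is a finite nonnegative measure on $M$. These are exactly the left-continuous nonincreasing functions on $[0,\infty)$ that vanish for $t>1$ and are locally constant off $M$. The measures of $\nu,\nu',\widehat\nu$ are denoted by $\mu,\mu',\widehat\mu$, and so on.

Let $V$ be the closure of $\mathcal N-\mathcal N$ in $L^2$. Its elements are constant on a fixed interval starting at $0$, so

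$$\langle\delta,\psi\rangle:=\delta(0)\psi(0)+(\delta,\dot\psi)$$

is a bounded bilinear form on $V\times W^{1,2}$. By Fubini's theorem, $\langle\nu,\psi\rangle=\int\psi\,d\mu$ for $\nu\in\mathcal N$. Hence $\langle\delta,\psi\rangle$ depends only on the restriction of $\psi$ to $M$. The set of *complementary pairs*

$$\Gamma=\{(z,\nu)\in W^{1,\infty}\times\mathcal N\mid z\le0\text{ on }M,\ \langle\nu,z\rangle=0\}$$

is closed in $W^{1,\infty}\times L^\infty$. For each such pair, $z=0$ on $\operatorname{supp}\mu$.

Given maps $E$ and $Z$, consider for $h\in\mathbb R^k$ the system

$$(\mathrm P)_h\qquad \mathcal F(\zeta,h):=\big(E(u,\nu,h),\ z-Z(u,h)\big)=0,\qquad \zeta=(u,z,\nu)\in\mathcal Z:=L^\infty\times\Gamma,$$

where $u$ takes values in $\mathbb R^m$. For $r=2,\infty$, the symbol $\|\cdot\|_r$ also denotes the norm of $L^r\times W^{1,r}\times L^r$ on triples and that of $L^r\times W^{1,r}$ on values of $\mathcal F$. Assume:

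**(B1)** $(\mathrm P)_{\widehat h}$ has a solution $\widehat\zeta$. Near it, $E:L^\infty\times L^\infty\times\mathbb R^k\to L^\infty$ and $Z:L^\infty\times\mathbb R^k\to W^{1,\infty}$ are of class $C^1$.

**(B2)** The derivatives $Q=D_uE$, $T^*=D_\nu E$ and $T=D_uZ$ at the reference point extend continuously to $L^2$, with values in $L^2$, $L^2$ and $W^{1,2}$. The operator $Q$ is symmetric, $(Tv)(0)=0$, and $(T^*\delta,v)=(\delta,\frac d{dt}Tv)$. For some bounded symmetric matrix function $R$ and bounded vector function $b$, the operators
$$Q-R,\qquad T^*-b,\qquad \tfrac d{dt}T-b^\top$$
are compact from $L^2$ to $L^\infty$.

**(B3)** $R\ge\gamma I$ with $\gamma>0$, and $|b|$ is bounded away from zero near $M$. For each $\psi\in W^{1,2}$ there is $v\in L^2$ with $Tv=\psi$ on $M$ and $\|v\|_2\le C\|\psi\|_{1,2}$.

**(B4)** $(Qv,v)>0$ whenever $v\ne0$ and $Tv=0$ on $S:=\operatorname{supp}\widehat\mu$.

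Put $a=b^\top R^{-1}b$. Fix a smooth $\chi:[0,1]\to[0,1]$ such that $\chi(0)=0$, $\chi=1$ on $M$, and $|b|$ is bounded away from zero on $\operatorname{supp}\chi$.

**Lemma 1** *Let $(z,\nu),(z',\nu')\in\Gamma$, and put $w=z-z'$, $\delta=\nu-\nu'$.*

*(i) $\langle\delta,w\rangle\ge0$.*

*(ii) For each $\epsilon>0$ there is $\varrho>0$, independent of the pairs, such that $\max_S|w|\le\epsilon\|\dot w\|_\infty$ if $\nu$ and $\nu'$ are within $\varrho$ of $\widehat\nu$ in $L^\infty$.*

*(iii) $\|\delta\|_\infty\le C(\|\dot w+a\delta\|_\infty+\|w\|_\infty+\|\delta\|_2)$.*

*Proof.* (i) We have $\langle\delta,w\rangle=-\langle\nu,z'\rangle-\langle\nu',z\rangle\ge0$.

(ii) Cover $S$ by finitely many intervals $I$ of length $\epsilon$ with $\widehat\mu(I)>0$. Since $|\mu(I)-\widehat\mu(I)|\le2\|\nu-\widehat\nu\|_\infty$, for small $\varrho$ each $I$ meets $\operatorname{supp}\mu$, where $w=-z'\ge0$. Likewise it meets $\operatorname{supp}\mu'$, where $w=z\le0$. So $w$ has a zero in each $I$.

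(iii) For $\sigma\ge0$ put $\eta=(\delta-\sigma)^+$. The functions $\nu-\eta=\min(\nu,\nu'+\sigma)$ and $\nu'+\eta=\max(\nu',\nu-\sigma)$ belong to $\mathcal N$. Adding $\langle\nu-\eta,z\rangle\le0$ and $\langle\nu'+\eta,z'\rangle\le0$ gives $\langle\eta,w\rangle\ge0$.

The function $\widetilde w=\chi w-(1-\chi)\int_0^t\delta$ vanishes at $0$ and equals $w$ on $M$. Its derivative is $e-\widetilde a\delta$, where

$$\widetilde a=\chi a+1-\chi\ge a_0>0,\qquad e=\chi(\dot w+a\delta)+\dot\chi\Big(w+\int_0^t\delta\Big).$$

Thus $(\eta,e-\widetilde a\delta)=\langle\eta,w\rangle\ge0$. For $\sigma=\|e\|_\infty/a_0$ we have $e-\widetilde a\delta<0$ wherever $\eta>0$. Hence $\eta=0$, that is, $\delta\le\sigma$. Interchanging the pairs gives $-\delta\le\sigma$. ∎

We now add a penalty to the linearization. Put $(Pw)(t)=\int_{[t,1]}w\,d\widehat\mu$, so that

$$\|T^*Pw\|_\infty\le C\max_S|w|,\qquad (T^*Pw,v)=\int w\,Tv\,d\widehat\mu. \tag{1}$$

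For $c\ge0$ and $\theta=(v,w,\delta)$ define

$$\mathcal A_c\theta=\big(Qv+T^*(\delta+cPw),\ w-Tv\big).$$

In particular, $\mathcal A_0=D_\zeta\mathcal F(\widehat\zeta,\widehat h)$.

**Lemma 2** *There are $c,\gamma_1,\gamma_2>0$ such that, for all $\theta=(v,w,\delta)\in L^2\times W^{1,2}\times V$,*

$$(Qv,v)+c\int(Tv)^2d\widehat\mu\ge\gamma_1\|v\|_2^2, \tag{2}$$

$$\gamma_2\|\theta\|_2^2+\langle\delta,w\rangle\le C\|\mathcal A_c\theta\|_2^2. \tag{3}$$

*Proof.* If (2) fails for all $c$ and $\gamma_1$, there are unit vectors $v_j$ with $(Qv_j,v_j)+j\int(Tv_j)^2d\widehat\mu\le1/j$. Along a subsequence $v_j\rightharpoonup v$. Then $Tv_j\to Tv$ uniformly, so $Tv=0$ on $S$. Since $Q-R$ is compact and $R\ge\gamma I$, we get $(Qv,v)\le0$, and $v=0$ by (B4). But then $\liminf(Qv_j,v_j)\ge\gamma$, a contradiction.

To prove (3), let $\mathcal A_c\theta=d=(d_1,d_2)$. By (B3), choose $\bar v$ with $T\bar v=\int_0^t\delta$ on $M$ and $\|\bar v\|_2\le C\|\delta\|_2$. Then $\|\delta\|_2^2=\langle\delta,T\bar v\rangle=(T^*\delta,\bar v)$, so $\|\delta\|_2\le C\|T^*\delta\|_2$. The equations $w=Tv+d_2$ and $T^*\delta=d_1-Qv-cT^*Pw$ now give

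$$\|\theta\|_2\le C(\|v\|_2+\|d\|_2).$$

Multiplying the second equation by $v$ and using (1) and (2), we obtain

$$\gamma_1\|v\|_2^2+\langle\delta,w\rangle\le(d_1,v)+\langle\delta,d_2\rangle-c\int d_2\,Tv\,d\widehat\mu\le C\|d\|_2\|\theta\|_2 .$$

These two estimates and Young's inequality yield (3). ∎

From now on $c$ is fixed as in Lemma 2.

**Proposition 1** *The operator $\mathcal A_c$ maps $\mathcal Z$ bijectively onto $L^\infty\times W^{1,\infty}$, and its inverse is Lipschitz continuous in the norms $\|\cdot\|_\infty$.*

*Proof.* Given $d\in L^\infty\times W^{1,\infty}$, minimize

$$\tfrac12(Qu,u)+\tfrac c2\int(Tu+d_2)^2d\widehat\mu-(d_1,u)$$

over $u\in L^2$, subject to $z:=Tu+d_2\le0$ on $M$. The cost is strongly convex by (2), and some $u$ gives $z=-1$ on $M$ by (B3). So a minimizer exists, and the multiplier rule for convex programs with a Slater point applies in $C(M)$ (Luenberger, 1969, Section 8.3). It provides a measure $\mu\ge0$ on $M$ such that the minimizer satisfies $\int z\,d\mu=0$ and minimizes the cost plus $\int z\,d\mu$ without constraints. This means $\mathcal A_c(u,z,\nu)=d$. The function $Ru=d_1-(Q-R)u-T^*(\nu+cPz)$ is bounded, so $(u,z,\nu)\in\mathcal Z$.

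Now let $\theta=(v,w,\delta)$ be the difference of two points of $\mathcal Z$, and let $d=\mathcal A_c\theta$. Lemma 1(i) and (3) give $\|\theta\|_2\le C\|d\|_\infty$. By (B2) and (1) it follows that

$$\|Rv+b\delta\|_\infty+\|\dot w-b^\top v\|_\infty\le C\|d\|_\infty .$$

Eliminating $v$ gives $\|\dot w+a\delta\|_\infty\le C\|d\|_\infty$. Lemma 1(iii) then bounds $\|\delta\|_\infty$, and the displayed estimate bounds $\|v\|_\infty$ and $\|\dot w\|_\infty$. ∎

**Theorem 1** *Under (B1)–(B4), for each $h$ near $\widehat h$ the system $(\mathrm P)_h$ has exactly one solution $\zeta(h)$ in a fixed $\|\cdot\|_\infty$-neighborhood of $\widehat\zeta$. The map $\zeta(\cdot)$ is Lipschitz continuous in this norm.*

*Proof.* Let $\mathcal Z_\varrho$ be the closed ball of radius $\varrho$ about $\widehat\zeta$ in the complete metric space $\mathcal Z$. The solutions in this ball are the fixed points of

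$$\Theta_h(\zeta)=\mathcal A_c^{-1}\Big(\big[\mathcal A_0\zeta-\mathcal F(\zeta,h)\big]+(cT^*Pz,0)\Big).$$

As $\varrho\to0$ and $h\to\widehat h$, the Lipschitz constant on $\mathcal Z_\varrho$ of the square bracket tends to zero by (B1). That of the last term tends to zero by (1) and Lemma 1(ii). Fix $\varrho$ so that $\Theta_h$ has Lipschitz constant $1/2$ for all $h$ near $\widehat h$.

We have $\Theta_{\widehat h}(\widehat\zeta)=\widehat\zeta$ and $\|\Theta_h(\zeta)-\Theta_{h'}(\zeta)\|_\infty\le C|h-h'|$. So $\Theta_h$ maps $\mathcal Z_\varrho$ into itself for $h$ near $\widehat h$. Its unique fixed point satisfies $\|\zeta(h)-\zeta(h')\|_\infty\le2C|h-h'|$. ∎

Put $M_0=\{t\in M\mid\widehat z(t)=0\}$ and

$$\mathcal C=\{\psi\in W^{1,2}\mid\psi=0\text{ on }S,\ \psi\le0\text{ on }M_0\}.$$

**Theorem 2** *Under (B1)–(B4), for each $\Delta h$ the quotients $\theta_s=(\zeta(\widehat h+s\Delta h)-\widehat\zeta)/s$ converge in $\|\cdot\|_2$ as $s\downarrow0$. The limit is the unique $\theta=(v,w,\delta)\in L^2\times W^{1,2}\times V$ satisfying*

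$$\mathcal A_0\theta+D_h\mathcal F(\widehat\zeta,\widehat h)\Delta h=0,\quad w\in\mathcal C,\quad\langle\delta,w\rangle=0,\quad\langle\delta,\psi\rangle\le0\ \text{ for all }\psi\in\mathcal C. \tag{4}$$

*Proof.* Write $\theta_s=(v_s,w_s,\delta_s)$ and $d=-D_h\mathcal F(\widehat\zeta,\widehat h)\Delta h$. Let $z_s,\mu_s$ correspond to $\widehat h+s\Delta h$. By Theorem 1, $\|\theta_s\|_\infty$ is bounded, so $\mathcal A_0\theta_s\to d$. Lemma 1(ii) gives $\max_S|w_s|\to0$, so also $\mathcal A_c\theta_s\to d$.

Any sequence $s\downarrow0$ has a subsequence along which $\theta_s\rightharpoonup\theta$ in $L^2\times W^{1,2}\times V$. Then $w_s\to w$ uniformly. Since $w_s\le0$ on $M_0$, we get $w\in\mathcal C$ and $\mathcal A_c\theta=\mathcal A_0\theta=d$.

For $\psi\in\mathcal C$ and $\epsilon>0$ put $\psi_\epsilon=\psi-\min(\psi^+,\epsilon)$. This function vanishes on $S$ and is nonpositive where $\psi<\epsilon$. On the compact set $M\cap\{\psi\ge\epsilon\}$ we have $\widehat z<0$, hence $z_s<0$ for small $s$, and $\mu_s$ has no mass there. Therefore

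$$s\langle\delta_s,\psi_\epsilon\rangle=\int\psi_\epsilon\,d\mu_s\le0 .$$

Divide by $s$ and let $s\to0$. Since $\psi_\epsilon\to\psi$ in $W^{1,2}$ as $\epsilon\to0$, we obtain $\langle\delta,\psi\rangle\le0$. In particular, $\langle\delta,w\rangle\le0$.

By Lemma 1(i) and weak convergence, $\langle\delta_s-\delta,w_s-w\rangle\ge-\langle\delta,w\rangle+o(1)$. Applying (3) to $\theta_s-\theta$ gives

$$\gamma_2\|\theta_s-\theta\|_2^2-\langle\delta,w\rangle\le o(1).$$

Both terms on the left are nonnegative. So $\theta_s\to\theta$ in norm and (4) holds.

Two solutions of (4) satisfy $\mathcal A_c(\theta-\theta')=0$ and $\langle\delta-\delta',w-w'\rangle\ge0$, so they coincide by (3). Hence the whole family converges. ∎

## 3. State constrained control problem

For $h\in\mathbb R^k$, with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and scalar $\varphi$, consider

$$(\mathrm O)_h\qquad\min\int_0^1g(x,u,h)\,dt\quad\text{subject to}\quad\dot x=f(x,u,h),\quad x(0)=0,\quad\varphi(x(t),h)\le0 .$$

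Local solutions are understood in the $L^\infty$ norm of the control. Subscripts $x,u,\nu,h$ on the data denote derivatives. Put

$$\mathcal H(x,u,p,\nu,h)=g+p^\top f+\nu\,\varphi_xf .$$

The Lagrangian in Pontryagin form is

$$\mathcal L=\int_0^1\big(\mathcal H(x,u,p,\dot\kappa,h)-p^\top\dot x\big)dt+\kappa(0)\varphi(x(0),h).$$

The multiplier $\kappa$ lies in the cone polar to the nonpositive functions of $W^{1,2}$. This means that $\kappa(t)=\nu(0)+\int_0^t\nu$, where $\nu(t)=\mu([t,1])$ for a measure $\mu\ge0$. We identify $\dot\kappa$ with $\nu$. The stationary points are the solutions of

$$\begin{gathered}\dot x=f,\quad x(0)=0,\qquad-\dot p=\mathcal H_x,\quad p(1)=0,\qquad\mathcal H_u=0,\\ \varphi(x,h)\le0,\qquad\int\varphi(x,h)\,d\mu=0 .\end{gathered} \tag{5}$$

The assumptions are those of Malanowski (2011). The derivatives in (A1) are taken to be continuous; see Remark 2.

**(A1)** The functions $g,g_x,g_u,f,f_x,f_u,\varphi,\varphi_x,\varphi_{xx}$ are continuously differentiable.

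**(A2)** $(\mathrm O)_{\widehat h}$ has a local solution $(\widehat x,\widehat u)$ with $\widehat u$ continuous.

A hat denotes evaluation at the reference point. Put

$$A=\widehat f_x,\quad B=\widehat f_u,\quad G=\widehat\varphi_x,\quad b=(GB)^\top,\quad\widehat z=\widehat\varphi,\quad M_\beta=\{t\mid\widehat z(t)\ge-\beta\}.$$

**(A3)** $0\notin M_0$, and $|b|\ge\rho>0$ on $M_0$.

The remaining assumptions concern multipliers $(\widehat p,\widehat\kappa)$ satisfying (5) at the reference solution, and so presuppose their existence. Let $y_v$ solve $\dot y=Ay+Bv$, $y(0)=0$. Let

$$\Omega\big((y,v),(\bar y,\bar v)\big)=\int_0^1(\bar y,\bar v)^\top D^2_{(x,u)}\widehat{\mathcal H}\,(y,v)\,dt$$

be the Hessian of $\mathcal L$. For $\alpha>0$ define

$$N_\alpha=[0,1]\setminus\overline{\{t\mid-\ddot{\widehat\kappa}(t)\le\alpha\}},\qquad N_0=\bigcup_{\alpha>0}N_\alpha ,$$

where the derivative of the monotone function $\widehat\nu=\dot{\widehat\kappa}$ is taken at the points where it exists.

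**(A4)** $R:=\widehat{\mathcal H}_{uu}\ge\gamma I$ on $[0,1]$ for some $\gamma>0$.

**(A5)** For some $\alpha,\gamma>0$ we have $\Omega((y_v,v),(y_v,v))\ge\gamma(\|y_v\|_{1,2}^2+\|v\|_2^2)$ for all $v\in L^2$ such that $Gy_v=0$ on $N_\alpha$ and, if $\widehat\nu(1)>0$, also at $t=1$.

Since $b$ is continuous, we can fix $\beta>0$ such that $M:=M_\beta$ does not contain $0$ and $|b|\ge\rho/2$ near $M$. Choose $\chi$ as in Section 2. The next lemma is the surjectivity property of Malanowski (2011, Lemma 2), which we prove directly.

**Lemma 3** *Under (A1)–(A3), for each $\psi\in W^{1,2}$ there is $v$ with $Gy_v=\psi$ on $M$ and $\|v\|_2\le C\|\psi\|_{1,2}$.*

*Proof.* Solve the linear system $\dot y=Ay+Bb\,\xi$, $\dot e=(1-\chi)\xi$ with zero initial values and the feedback

$$\xi=\frac{\frac d{dt}(\chi\psi)-(\dot G+GA)y+\dot\chi e}{|b|^2+(1-\chi)^2}.$$

The denominator is bounded away from zero, so $\|\xi\|_2\le C\|\psi\|_{1,2}$. The functions $Gy+(1-\chi)e$ and $\chi\psi$ vanish at $0$ and have the same derivative, so they are equal. Take $v=b\xi$. ∎

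The following lemma serves only to express $S=\operatorname{supp}\widehat\mu$ in terms of $N_0$. It uses the classical elimination of the control and the multiplier on boundary arcs (see Bryson and Ho, 1975).

**Lemma 4** *Under (A1)–(A4), $S=\overline{N_0}$ if $\widehat\nu(1)=0$, and $S=\overline{N_0}\cup\{1\}$ otherwise.*

*Proof.* Off $S$ the function $\widehat\nu$ is locally constant, so $N_0\subset S$. The equation $\widehat{\mathcal H}_u=0$ shows that $b\widehat\nu$ is continuous. By (A3), $\widehat\mu$ therefore has no atoms in $[0,1)$, and $\widehat x,\widehat p$ are of class $C^1$. It suffices to show that each $t_0\in S\cap(0,1)$ lies in $\overline{N_0}$.

At the points of $S\cap(0,1)$ the function $\widehat z$ attains its maximum, so $\widehat{\mathcal H}_\nu=\dot{\widehat z}=0$ there. The system $\mathcal H_u=0$, $\mathcal H_\nu=0$ in the unknowns $(u,\nu)$ has at $t_0$ the invertible Jacobian $\begin{pmatrix}R&b\\b^\top&0\end{pmatrix}$. By the implicit function theorem, there is a $C^1$ function $\omega$ with $\widehat\nu=\omega$ on $S\cap I$, for every sufficiently short closed interval $I$ centered at $t_0$.

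Since $\widehat\nu$ is constant across each gap of $S\cap I$, the function $\omega$ takes equal values at the ends of each gap. Consequently,

$$\int_{S\cap I}\dot\omega\,dt=-\widehat\mu(I)<0 .$$

So $\dot\omega(t_1)<0$ at some $t_1\in S$ interior to $I$. As $t_1$ is not an atom, there is another point $t_2\in S\cap I$ such that $\dot\omega$ has a negative upper bound between $t_1$ and $t_2$. No gap can lie between them. Thus $\widehat\nu=\omega$ there, and $I$ meets $N_0$. ∎

## 4. Sensitivity analysis for the control problem

For $(u,\nu,h)$ near the reference point in $L^\infty\times L^\infty\times\mathbb R^k$, let $x(u,h)$ and $p(u,\nu,h)$ solve the two differential equations in (5). By (A1) and the classical implicit function theorem, these are $C^1$ maps into $W^{1,\infty}$. Put

$$E(u,\nu,h)=\mathcal H_u\big(x(u,h),u,p(u,\nu,h),\nu,h\big),\qquad Z(u,h)=\varphi(x(u,h),h).$$

Near the reference point $Z(u,h)<0$ off $M$, so (5) is equivalent to $(\mathrm P)_h$.

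**Lemma 5** *Conditions (A1)–(A5) imply (B1)–(B4).*

*Proof.* Condition (B1) follows from the construction. The derivatives $y,q$ of $x,p$ in a direction $(v,\delta,\Delta h)$ solve

$$\begin{aligned}\dot y&=Ay+Bv+\widehat f_h\Delta h,&y(0)&=0,\\-\dot q&=A^\top q+\widehat{\mathcal H}_{xx}y+\widehat{\mathcal H}_{xu}v+\widehat{\mathcal H}_{x\nu}\delta+\widehat{\mathcal H}_{xh}\Delta h,\quad&q(1)&=0 .\end{aligned} \tag{6}$$

The corresponding derivatives of $E$ and $Z$ are

$$E'=Rv+b\delta+\widehat{\mathcal H}_{ux}y+B^\top q+\widehat{\mathcal H}_{uh}\Delta h,\qquad Z'=Gy+\widehat\varphi_h\Delta h .$$

Thus $Tv=Gy_v$ and $\frac d{dt}Tv=b^\top v+(\dot G+GA)y_v$. The map $(v,\delta)\mapsto(y,q)$ is bounded from $L^2$ to $W^{1,2}$, hence compact into $L^\infty$. This gives the continuity and compactness statements in (B2).

Let $\bar v\in L^2$ and $\bar y=y_{\bar v}$. Integrating $(q,B\bar v)=(q,\dot{\bar y}-A\bar y)$ by parts, we find

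$$(E',\bar v)=\Omega\big((y,v),(\bar y,\bar v)\big)+\int_0^1\big(\bar y^\top\widehat{\mathcal H}_{xh}+\bar v^\top\widehat{\mathcal H}_{uh}\big)\Delta h\,dt+\big(\delta,\tfrac d{dt}T\bar v\big). \tag{7}$$

Hence $(Qv,\bar v)=\Omega((y_v,v),(\bar y,\bar v))$, and the rest of (B2) follows. Condition (B3) follows from (A4) and Lemma 3. Finally, (A5) implies (B4), because $N_\alpha\subset S$, and $1\in S$ if $\widehat\nu(1)>0$. ∎

Theorem 1 now provides stationary points $(x_h,u_h,p_h,\kappa_h)$.

**Lemma 6** *Under (A1)–(A5), $(x_h,u_h)$ is a strict local solution of $(\mathrm O)_h$ for $h$ near $\widehat h$.*

*Proof.* Let $J(u)$ be the cost along $x(u,h)$, and put $L(u)=J(u)+\langle\nu_h,Z(u,h)\rangle$. The gradient of $L$ is $E(u,\nu_h,h)$, which vanishes at $u_h$. Its Hessian and $D_uZ$ are given by the formulas for $Q$ and $T$, with coefficients uniformly close to the reference ones.

Put $w=Z(u_h+v,h)-Z(u_h,h)$. For any $\epsilon\in(0,1)$, if $|h-\widehat h|$ and $\|v\|_\infty$ are small, then

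$$L(u_h+v)-L(u_h)\ge\tfrac12(Qv,v)-\epsilon\|v\|_2^2,\qquad\|w-Tv\|_{1,2}\le\epsilon\|v\|_2,\qquad|\langle\nu_h-\widehat\nu,w^2\rangle|\le\epsilon\|v\|_2^2 .$$

If $u_h+v$ is feasible, then $w\le0$ on $\operatorname{supp}\mu_h$. Since $\|w\|_\infty$ is small, $-w\ge cw^2/2$ there. By (2),

$$\begin{aligned}J(u_h+v)-J(u_h)&=L(u_h+v)-L(u_h)-\int w\,d\mu_h\\&\ge\tfrac12(Qv,v)+\tfrac c2\int(Tv)^2d\widehat\mu-C\epsilon\|v\|_2^2\ \ge\ \big(\tfrac12\gamma_1-C\epsilon\big)\|v\|_2^2 .\end{aligned}$$

It remains to take $\epsilon$ small. ∎

**Theorem 3** *Let (A1)–(A5) hold. For each $h$ near $\widehat h$, system (5) has exactly one solution $(x_h,u_h,p_h,\kappa_h)$ with $(u_h,\dot\kappa_h)$ in a fixed $L^\infty$-neighborhood of $(\widehat u,\dot{\widehat\kappa})$, and $(x_h,u_h)$ is a local solution of $(\mathrm O)_h$. As a map into $W^{1,r}\times L^r\times W^{1,r}\times W^{1,r}$, this solution is Lipschitz continuous for $r=\infty$ and directionally differentiable at $\widehat h$ for every $r\in[1,\infty)$. Its differential in a direction $\Delta h$ consists of the unique solution and the unique Lagrange multipliers of the problem*

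$$(\mathrm{DO})_{\Delta h}\qquad\min_{(y,v)\in W^{1,2}\times L^2}\ \tfrac12\Omega\big((y,v),(y,v)\big)+\int_0^1\big(y^\top\widehat{\mathcal H}_{xh}+v^\top\widehat{\mathcal H}_{uh}\big)\Delta h\,dt$$

*subject to $\dot y=Ay+Bv+\widehat f_h\Delta h$, $y(0)=0$, and*

$$G(t)y(t)+\widehat\varphi_h(t)\Delta h\ \begin{cases}=0&\text{for }t\in N_0,\\\le0&\text{for }t\in M_0\setminus N_0,\\=0&\text{for }t=1,\text{ if }\dot{\widehat\kappa}(1)>0 .\end{cases}$$

*Proof.* Existence, uniqueness, Lipschitz continuity and local optimality follow from Theorem 1 and Lemmas 5 and 6.

By Theorem 2, the quotients of $(u_h,\nu_h)$ converge in $L^2$ to $(v,\delta)$. They are bounded in $L^\infty$, so the quotients of $(x_h,p_h)$ differ by $o(1)$ from the corresponding solutions of (6). Hence they converge in $W^{1,2}$ to $(y,q)$. The quotients of $\kappa_h$ converge in $W^{1,2}$ to $\jmath(t)=\delta(0)+\int_0^t\delta$. Interpolation with the Lipschitz bound gives convergence for all finite $r$.

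By Lemma 4, the state constraints of $(\mathrm{DO})_{\Delta h}$ say exactly that $w=Gy+\widehat\varphi_h\Delta h$ belongs to $\mathcal C$. Equations (6), the equation $E'=0$ and the cone conditions in (4) form its optimality system in Pontryagin form, with multipliers $(q,\jmath)$. For any other feasible pair $(y',v')$, with constraint function $w'$, formula (7) shows that the cost increases by

$$-\langle\delta,w'\rangle+\tfrac12\big(Q(v'-v),v'-v\big).$$

The first term is nonnegative by (4). The second is positive by (B4), since $T(v'-v)=w'-w$ vanishes on $S$. So $(y,v)$ is the unique solution.

The difference of two multipliers of the state constraint annihilates the range of $T$, by stationarity. It also annihilates every $\psi$ vanishing on $M$, since then $\pm\psi\in\mathcal C$. By Lemma 3 it is zero, and (6) then determines $q$. ∎

**Remark 1** The terminal equality is not printed in Theorem 3 of Malanowski (2011). It is void if $\dot{\widehat\kappa}(1)=0$ and automatic if $1\in\overline{N_0}$, but in general it cannot be omitted. Take

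$$n=m=k=1,\qquad f=u,\qquad g=\tfrac12(u-2)^2,\qquad\varphi=x-1-h,\qquad\widehat h=0 .$$

Then (A1)–(A5) hold, $u_h=1+h$, $\nu_h=1-h$, $M_0=\{1\}$ and $N_0=\emptyset$. The differential of $u_h$ in the direction $\Delta h=1$ is $v=1$. Without the terminal equality one would minimize $\frac12\|v\|_2^2$ subject to $y(1)\le1$, and obtain $v=0$.

**Remark 2** Malanowski (2011) states (A1) with Fréchet differentiability. His argument also requires, through his condition (B2), continuous derivatives with respect to $(x,u)$ and Lipschitz dependence on $h$. The present proof needs no more than this. Theorem 1 uses only continuity of $D_\zeta\mathcal F$ and Lipschitz continuity in $h$. Theorem 2 uses in addition only the convergence in $\|\cdot\|_2$ of the difference quotients of $\mathcal F(\widehat\zeta,\cdot)$. The quotients of the data with respect to $h$, taken along the reference trajectory, converge pointwise and boundedly, hence in $L^2$. Gronwall's inequality carries this convergence over to $x$, $p$, $E$ and $Z$.

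**Remark 3** The stationary points considered by Malanowski coincide with those of Theorem 3 for $h$ near $\widehat h$. Indeed, his functions $u_h$ and $\dot\kappa_h$ are uniformly Lipschitz in $t$ and continuous in $h$ in $L^2$, so they are continuous in $h$ in $L^\infty$.

Lemma 1(iii) depends on the constraint being scalar and of first order. The argument makes no claim about several constraints or about constraints of higher order.
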